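# PROPER BOUNDARY KERNELS FOR DENSITY ESTIMATION: THE CRITICAL ROUGHNESS OF THE SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- On an interval, the kernel distribution function estimator can be freed from boundary effects and still be a distribution function. We ask on which known bounded supports in $\mathbb R^d$ the same can be done for a density with two bounded derivatives. The estimator must be linear in the empirical measure, must always be a probability density, and must move mass only locally. For every planar quasidisc we find the exact order of the minimax mean integrated squared error of such estimators, for kernel ranges from $n^{-1/6}$ to $1$. The usual order $n^{-2/3}$ is attainable by local kernels if and only if the distance to the boundary, raised to the power $-2/3$, is integrable. For self-similar snowflakes this means a boundary dimension smaller than $4/3$. In dimension $d\ge2$, the order $n^{-4/(d+4)}$ is attainable on all supports with a $C^s$ boundary, $1\le s\le2$, if and only if $s>4(d-1)/(3d)$. In particular, it is attainable on all Lipschitz supports if and only if $d\le3$. The lower bounds use only affine densities. For the distribution function, the usual gain from smoothing is available on every bounded open support.

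**Key-Words:**

- *boundary kernels; proper density estimators; minimax MISE; fractal boundary; Lipschitz domain.*

**AMS Subject Classification:**

- 62G07, 62G20, 41A36.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from an unknown density $f$ on a known, bounded and open set $\Omega\subset\mathbb R^d$. We consider estimators of the form

$$\hat f_n(x)=\frac1n\sum_{i=1}^n k(x,X_i),\qquad x\in\Omega, \tag{1.1}$$

where the kernel $k$ may depend on $n$ and $\Omega$, but not on the data. If $f$ has two bounded derivatives, the optimal order of the mean integrated squared error (MISE) is $n^{-4/(d+4)}$. Away from the boundary, it is reached by spreading each observation over a distance of order

$$h_n=n^{-1/(d+4)}.$$

Near the boundary the kernel has to be modified. The boundary kernels of Gasser and Müller [11], and their multivariate versions due to Müller and Stadtmüller [19], restore the order of the bias. They take negative values, however, so that the estimate need not be a density.

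Tenreiro [23, 24] observed that this conflict does not arise for a distribution function on an interval. There are boundary kernels that use only a window of the size of the bandwidth, reproduce the classical MISE expansion, and give a proper distribution function. This suggests the question studied here. *On which supports can a density estimator (1.1) be proper, local and free from boundary effects at the same time?* A proper estimator of this form attaches one probability distribution to each observation. It can therefore be simulated by resampling and perturbing the data, and estimates from different samples can be merged by averaging.

Positive results are known for special geometries. On an interval, the Bernstein estimator of Vitale [25] is proper and has no first order boundary bias. The beta kernel estimator of Chen [7] and the Dirichlet kernel estimator on a simplex are nonnegative and have the optimal MISE order, although they do not integrate to one (see Bertin, Genest, Klutchnikoff and Ouimet [2]). On complicated domains, Bertin, Klutchnikoff and Ouimet [4] and Bertin and Klutchnikoff [3] develop a pointwise minimax theory without imposing properness. Botev, Grotowski and Kroese [6] obtain proper estimates by diffusion, and Nakagawa, Takanashi, McAlinn and Kanamori [20] prove the consistency of a boundary-aware estimator on complex regions. One may also give up the form (1.1), as in Gajek [10], Marron and Ruppert [16] or Jones and Foster [14]. Such nonlinear estimators are outside the scope of our lower bounds. To our knowledge, no earlier work identifies the roughness of the boundary at which local and proper correction ceases to be possible.

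The following heuristic describes the obstruction that we make rigorous below. In a bulge of $\Omega$ of size $t$, a proper kernel with spread $\sigma$ must push mass inwards by about $\sigma^2/t$, and this biases even an affine density. The bulge then contributes $t^d\sigma^4/t^2+t^d/(n\sigma^d)$ to the MISE. The minimum over $\sigma$ is of order $t^\kappa n^{-4/(d+4)}$, where

$$\kappa=\frac{d(d+2)}{d+4}. \tag{1.2}$$

The contributions of all bulges, at all scales, add up. Note that $\kappa=4/3$ in the plane, and that $\kappa>d-1$ only for $d\le3$.

Section 2 contains the definitions and three examples. In Section 3 we bound the MISE on an arbitrary support in terms of the size of its boundary, and show that the bound has the exact order on every planar quasidisc. In Section 4 we determine the smoothness of the boundary that is needed in each dimension. Section 5 returns to the distribution function, for which there is no obstruction. The proofs are collected in Section 6.

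## 2. PROPER AND LOCAL KERNELS

We write $|S|$ for the Lebesgue measure of a set $S$, and $\|\cdot\|$ for the $L_2$ norm. Fix $L>1/|\Omega|$. Let $\mathcal F$ be the class of densities on $\Omega$ that extend to a twice continuously differentiable function on the convex hull of $\Omega$, with value, gradient and Hessian bounded in norm by $L$. The letters $c$ and $C$ denote positive constants that may depend on $\Omega$ and $L$, and may change from line to line.

For a measurable kernel $k$ on $\Omega\times\Omega$ put

$$Tf(x)=\int k(x,y)f(y)\,dy,\qquad \mathbf M_n(k)=\sup_{f\in\mathcal F}\mathrm E\|\hat f_n-f\|^2 .$$

The kernel is *proper* if $k\ge0$ and $\int k(x,y)\,dx=1$ for almost every $y$. It has *range* $r$ if $k(x,y)=0$ whenever $|x-y|>r$. We study

$$\mathbf R_n(\Omega,r)=\inf\{\mathbf M_n(k):\ k\text{ is proper and has range }r\}.$$

To cover kernels with tails, we set

$$\tau(k,r)=\iint_{|x-y|>r}k(x,y)\,dx\,dy,$$

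and call a sequence $(k_n)$ of proper kernels *asymptotically local* if $\tau(k_n,r)=o(h_n^2)$ for every $r>0$. This holds if the ranges tend to zero, however slowly. It also holds if $\iint|x-y|^3k_n=o(h_n^2)$, as it does for Gaussian tails on the scale $h_n$.

**Definition 2.1.** The support $\Omega$ *admits proper boundary kernels* if $\mathbf R_n(\Omega,h_n)=O(n^{-4/(d+4)})$. It is *obstructed* if $n^{4/(d+4)}\mathbf M_n(k_n)\to\infty$ for every asymptotically local sequence of proper kernels.

These two properties exclude each other.

**Example 2.1.** A finite partition $\pi$ into cells of positive measure gives the histogram kernel

$$k_\pi(x,y)=\sum_{B\in\pi}I(x\in B)I(y\in B)/|B|.$$

It is symmetric and proper, and $\iint k_\pi^2$ is the number of cells. Its bias is in general of first order in their diameter.

**Example 2.2.** Intersect $\Omega$ with a grid of cubes of diameter $h_n$, and let $T$ be the orthogonal projection onto the functions that are affine on each piece. Its kernel has range $h_n$ and integrates to one. Moreover, $\|Tf-f\|\le Ch_n^2$ and $\iint k^2\le Ch_n^{-d}$, so that $\mathbf M_n(k)\le Cn^{-4/(d+4)}$. Thus no support causes any difficulty if negative values are allowed.

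**Example 2.3.** On $[0,a]$ take the knots $x_i=\frac a2(1-\cos(i\pi/m))$, $0\le i\le m$, and the piecewise linear hat functions $\Lambda_i$ with $\Lambda_i(x_j)=I(i=j)$. Put

$$k(x,y)=\sum_{i=0}^m\frac{\Lambda_i(x)\Lambda_i(y)}{\int\Lambda_i}.$$

This is a spline kernel of the type studied by Ciesielski [8], with Chebyshev knots. It is symmetric and proper, and has range $\pi a/m$. Since $T$ is an $L_2$ contraction of rank $m+1$, we have $\iint k^2\le m+1$.

The barycentre of $\Lambda_i$ is $(x_{i-1}+x_i+x_{i+1})/3$, where $x_{-1}=x_0$ and $x_{m+1}=x_m$. It differs from $x_i$ by at most $2a/m^2$. As $\sum x_i\Lambda_i(x)=x$, Taylor's formula gives

$$\sup|Tg-g|\le\frac{2a\sup|g'|+5a^2\sup|g''|}{m^2}. \tag{2.1}$$

On a box we use the product of such kernels. The bounds (2.1) for the coordinates then add, because each factor is a contraction in the supremum norm.

## 3. MISE BOUNDS AND THE SIZE OF THE BOUNDARY

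Let $N_j$ be the number of closed dyadic cubes of side $2^{-j}$ that meet $\partial\Omega$. With $\kappa$ given by (1.2), define

$$W(r)=\sum_{j\ge0:\ 2^{-j}\ge r}N_j\,2^{-j\kappa},\qquad 0\le r\le1 .$$

We have $W(r)\ge1$. Since $N_{j+1}\le2^dN_j$, we also have $W(r/2)\le CW(r)$.

**Theorem 3.1.** *For every bounded open set $\Omega\subset\mathbb R^d$, all $n$ and all $h_n\le r\le1$,*

$$\mathbf R_n(\Omega,r)\le C\,n^{-4/(d+4)}\,W(r).$$

*In particular, $\Omega$ admits proper boundary kernels if $W(0)<\infty$, and hence if the upper box dimension of $\partial\Omega$ is smaller than $\kappa$.*

In the plane this bound is exact for each member of a large class of supports. A *quasidisc* is the interior of a Jordan curve $\Gamma$ that satisfies the condition of Ahlfors [1]: for some $M\ge1$,

- **(Q1)** any $z,w\in\Gamma$ are the end points of an arc of $\Gamma$ with diameter at most $M|z-w|$.

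Simply connected Lipschitz domains and the usual snowflake domains are quasidiscs. Let $\delta(x)$ denote the distance from $x$ to $\partial\Omega$. The following is our first main result.

**Theorem 3.2.** *Let $\Omega\subset\mathbb R^2$ be a quasidisc. For all large $n$ and all $n^{-1/6}\le r\le1$,*

$$c\,n^{-2/3}\,W(r)\le\mathbf R_n(\Omega,r)\le C\,n^{-2/3}\,W(r). \tag{3.1}$$

*Moreover, $\Omega$ admits proper boundary kernels if*

$$\int_\Omega\delta(x)^{-2/3}\,dx<\infty, \tag{3.2}$$

*and is obstructed otherwise.*

**Remark 3.1.** For each $D\in\,]1,2[$ there are self-similar snowflake quasidiscs whose boundary has dimension $D$ (see Rohde [21]). For them $N_j\asymp2^{jD}$, and (3.1) gives

$$\mathbf R_n(\Omega,h_n)\asymp\begin{cases}n^{-2/3},&D<4/3,\\ n^{-2/3}\log n,&D=4/3,\\ n^{-(16-3D)/18},&D>4/3.\end{cases}$$

The classical von Koch snowflake, with $D=\log4/\log3$, admits proper boundary kernels. On snowflakes with $D>4/3$, properness costs a power of $n$ relative to Example 2.2.

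**Remark 3.2.** Locality is essential, since $W(r)$ is finite for each fixed $r>0$. On an obstructed support the optimal order can be reached by proper kernels, but only by carrying a mass that is not $o(h_n^2)$ over a distance that does not tend to zero.

## 4. SUPPORTS WITH LIPSCHITZ OR SMOOTHER BOUNDARIES

Let $d\ge2$ and $1\le s\le2$. We say that $\Omega$ has a $C^s$ boundary if, near each boundary point and in suitable orthonormal coordinates $x=(x',x_d)$, it coincides with $\{x_d>g(x')\}$. Here $g$ is Lipschitz and, when $s>1$, has a gradient that is Hölder continuous of order $s-1$. Thus $s=1$ stands for a Lipschitz boundary.

For $d\ge4$ we have $\kappa\le d-1$, and Theorem 3.1 does not give the optimal order at range $h_n$ even on a ball. What matters in these dimensions is how flat the bulges are. The following is our second main result.

**Theorem 4.1.** *Let $d\ge2$, $1\le s\le2$ and*

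$$s_d=\frac{4(d-1)}{3d}.$$

*(a) If $s>s_d$, every bounded open set in $\mathbb R^d$ with a $C^s$ boundary admits proper boundary kernels.*

*(b) If $s\le s_d$, some bounded connected open set in $\mathbb R^d$ with a $C^s$ boundary is obstructed.*

*In particular, all Lipschitz supports admit proper boundary kernels if and only if $d\le3$, and a $C^{4/3}$ boundary suffices in every dimension.*

From dimension five onwards, the loss on Lipschitz supports can be polynomial.

**Theorem 4.2.** *Let $d\ge5$. If $\Omega$ has a Lipschitz boundary, then*

$$\mathbf R_n(\Omega,h_n)=O\big(n^{-(3d+20)/(d+4)^2}\big).$$

*For some such $\Omega$, the number $(3d+20)/(d+4)^2$ cannot be replaced by a larger one.*

**Remark 4.1.** The lower bounds in Theorems 3.2, 4.1 and 4.2 remain true if $\mathcal F$ is reduced to $d+1$ affine densities that span the affine functions. Assuming more derivatives of $f$ would therefore not remove the obstruction.

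## 5. DISTRIBUTION FUNCTION ESTIMATION

Let $F(z)=\mathrm P(X_1\le z)$, with the coordinatewise order, and let $F_n$ be the empirical distribution function. We compute the MISE of an estimator of $F$ over a fixed bounded open box $\mathcal I$ that contains the closure of $\Omega$.

On an interval, the boundary kernels of Tenreiro [23] improve on $F_n$ by an amount of order $n^{-4/3}$ at smooth nonuniform distributions. An elementary calculation shows that an improvement of this order is available on every support.

**Proposition 5.1.** *Let $\Omega\subset\mathbb R^d$ be bounded and open. For each $n$ there is a proper kernel with range $Cn^{-1/3}$ such that the distribution function $\hat F_n$ of (1.1) satisfies*

$$\mathrm E\int_{\mathcal I}(\hat F_n-F)^2\le\mathrm E\int_{\mathcal I}(F_n-F)^2-c\,n^{-4/3}\qquad\text{for all }f\in\mathcal F.$$

The contrast between the two problems pointed out in [23] thus takes a precise form. Properness and locality are always compatible with the usual gain for the distribution function. For the density, their compatibility with the usual rate is governed by the thresholds of Sections 3 and 4.

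## 6. PROOFS

### 6.1. Upper bounds

For a kernel $k$ on a subset $S$ of $\Omega$, put

$$\mathbf U_n(k)=\sup_{f\in\mathcal F}\int_S(Tf-f)^2+\frac1n\iint k^2 .$$

If $S=\Omega$, the bias-variance decomposition gives $\mathbf M_n(k)\le C\,\mathbf U_n(k)$. Kernels on disjoint sets define a kernel on their union, whose $\mathbf U_n$ is at most the sum of the individual ones.

The first lemma treats the cubes cut by the boundary. As in Scott [22], we average histograms. The partitions are chosen by duality, using the change of variables that Minty [18] introduced for monotone operators.

**Lemma 6.1.** *Let $S\subset\Omega$ be a Borel set of positive measure contained in a cube of side $a\le1$, and let $m\ge1$ be an integer. There is a symmetric proper kernel on $S$ with*

$$\mathbf U_n(k)\le C\left(\frac{a^{d+2}}{m^4}+\frac{m^d}n\right). \tag{6.1}$$

**Proof:** Translate $S$ and divide by $a\sqrt d$, so that $S$ lies in the unit ball. Let $\mu$ be the uniform distribution on $S$. For a partition $\pi$ of $S$, define

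$$u_\pi(x)=\int\big(y-x,\ |y-x|^2\big)\,k_\pi(x,y)\,dy\in\mathbb R^{d+1}.$$

We claim that for each unit vector $(v,w)$ of $L_2(\mu;\mathbb R^d\times\mathbb R)$ there is a partition with at most $Cm^d$ cells such that

$$\int(v,w)\cdot u_\pi\,d\mu\le C/m^2. \tag{6.2}$$

Let $g=|(v,w)|$, and let $J$ be the least integer with $2^J\ge m^2$. The set $\{g>2^J\}$ is taken as one cell. Since $u_\pi$ is bounded and $\int g^2d\mu=1$, this cell contributes at most $C2^{-J}$ to (6.2).

Put $S_0=\{g\le1\}$ and $S_j=\{2^{j-1}<g\le2^j\}$ for $1\le j\le J$. On $S_j$ define $z(x)=x-2^{-j-2}v(x)$, so that $|z|\le5/4$. Split $S_j$ according to the cube of a grid of side $2^{j/2}/m$ that contains $z(x)$. This produces at most $C\sum_j m^d2^{-jd/2}\le Cm^d$ cells. Null cells are merged with others.

For a cell $B\subset S_j$, let $X$ and $Y$ be independent and uniform on $B$. By symmetry, the contribution of $B$ to (6.2) is

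$$\mu(B)\,\mathrm E\Big\{-\tfrac12(v(X)-v(Y))\cdot(X-Y)+w(X)|X-Y|^2\Big\}.$$

Using $w\le2^j$ and completing the square, we bound it by

$$\mu(B)\,2^j\,\mathrm E|z(X)-z(Y)|^2\le d\,\mu(B)\,4^j/m^2 .$$

As $\sum_j4^j\mu(S_j)\le5$, the claim follows.

Now let $u_*$ be the point of least norm in the closed convex hull of the $u_\pi$, where $\pi$ ranges over the partitions with at most $Cm^d$ cells. Then $\langle u_*,u_\pi\rangle\ge\|u_*\|^2$ for all these $\pi$, and the claim gives $\|u_*\|\le C/m^2$. Hence some finite convex combination of the $u_\pi$ has norm at most $2C/m^2$.

Let $k$ be the same combination of the $k_\pi$. By convexity, $\iint k^2\le Cm^d$. On the original scale, Taylor's formula gives $\int_S(Tf-f)^2\le C|S|a^2/m^4$. $\square$

**Proof of Theorem 3.1:** Let $J$ be the least integer with $\sqrt d\,2^{-J}\le r$. Start from the unit dyadic cubes that meet $\Omega$, and keep subdividing those that meet $\partial\Omega$ until level $J$ is reached. Discard the cubes that miss $\Omega$. At most $2^dN_{j-1}$ cubes remain at level $j\ge1$.

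For a remaining cube $Q$ of side $a$, put

$$m=\big\lceil\pi\sqrt d\,(na^{d+2})^{1/(d+4)}\big\rceil .$$

Since $a\ge ch_n$, we have $na^{d+2}\ge c$. The right-hand side of (6.1) is therefore at most $Ca^\kappa h_n^4$.

If $Q\subset\Omega$, use the product kernel of Example 2.3. By (2.1) it satisfies (6.1), and its range is $\pi\sqrt d\,a/m\le h_n\le r$. Otherwise $Q$ is at level $J$ and has diameter at most $r$, and we use Lemma 6.1 on $Q\cap\Omega$. Summing over the cubes and using $W(r/2)\le CW(r)$ completes the proof. $\square$

The next lemma allows the pieces to overlap.

**Lemma 6.2.** *Let $U_1,\dots,U_N\subset\Omega$ cover $\Omega$, and let $k_i$ be a symmetric proper kernel on $U_i$ with range $r_i$ and $\iint k_i^2<\infty$. There is a proper kernel $k$ on $\Omega$ with range $\sum r_i$ and $\mathbf U_n(k)\le N\sum\mathbf U_n(k_i)$.*

**Proof:** Let $K_i$ be the operator with kernel $k_i$, and let $P_i$ be multiplication by the indicator of $\Omega\setminus U_i$. The operator $T_i=K_i+P_i$ is positive and preserves constants and integrals, so it is an $L_2$ contraction. Put $T=T_1\cdots T_N$. Since $P_1\cdots P_N=0$,

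$$T=\sum_{i=1}^NP_1\cdots P_{i-1}K_iT_{i+1}\cdots T_N .$$

Thus $T$ is a Hilbert–Schmidt operator, and its kernel satisfies $(\iint k^2)^{1/2}\le\sum(\iint k_i^2)^{1/2}$. This kernel is proper and has range $\sum r_i$. Finally,

$$Tf-f=\sum_iT_1\cdots T_{i-1}(T_if-f),$$

so that $\|Tf-f\|\le\sum\|T_if-f\|$. The result follows from the Cauchy–Schwarz inequality. $\square$

**Proof of Theorem 4.1(a):** As $s_d<4/3$, we may assume that $s\le4/3$. By compactness, $\Omega$ is covered by finitely many cubes contained in $\Omega$ and finitely many patches

$$\{x'\in Q',\ 0<x_d-g(x')<a\}.$$

Here $Q'$ is a cube of $\mathbb R^{d-1}$, $a\le1$, and the same set with $3a$ in place of $a$ still lies in $\Omega$. The cubes are treated as in the proof of Theorem 3.1.

Fix a patch. For $t=t_j=2^{-j}a$, convolve $g$ with a smooth even mollifier on the scale $ct^{1/s}$. This gives a function $g_t$ with

$$|g_t-g|\le t/8,\qquad|\nabla g_t|\le C,\qquad|\nabla^2g_t|\le Ct^{1-2/s}.$$

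The slab

$$S_j=\{x'\in Q',\ t/4<x_d-g_t(x')<2t\}$$

contains the points above $Q'$ with $t/2\le x_d-g\le t$, and all its points satisfy $t/8<x_d-g<17t/8$. Hence it lies in $\Omega$, and slabs whose indices differ by at least five are disjoint.

The shear $(x',z)\mapsto(x',z+g_t(x'))$ preserves volume and maps a box onto $S_j$. Put

$$\mu_j=\big(n\,t^{3+(d-1)/s}\big)^{1/(d+4)}.$$

Suppose that $\mu_j\ge1$. We transport to $S_j$ the product kernel of Example 2.3, with $m=\lceil\mu_j\rceil$ in the last coordinate and $m=\lceil\mu_jt^{-1/s}\rceil$ in the others. Applying (2.1) to the composition of $f$ with the shear shows that the bias is at most $Ct/\mu_j^2$. Therefore

$$\mathbf U_n\le C\left(\frac{t^3}{\mu_j^4}+\frac{\mu_j^d\,t^{-(d-1)/s}}n\right)\le Ch_n^4\,t^\gamma,\qquad\gamma=\frac{3d-4(d-1)/s}{d+4}, \tag{6.3}$$

and $\gamma>0$ because $s>s_d$. The shears are uniformly Lipschitz, so the range is at most

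$$Ct^{1/s}/\mu_j=Ch_n\,t^{(5/s-3)/(d+4)}\le Ch_n .$$

For large $n$, let $J$ be the last index with $\mu_J\ge1$, so that $\mu_J\le C$. The patch is covered by $S_0,\dots,S_J$ and

$$S_*=\{x'\in Q',\ 0<x_d-g(x')<t_J\}.$$

On $S_*$ use the shear defined by $g$ itself, with the numbers of knots chosen for $S_J$. The functions $f(x',z+g(x'))$ and $f(x',z+g_{t_J}(x')+t_J/4)$ differ by at most $Ct_J$, and (2.1) applies to the second. The bias on $S_*$ is thus at most $Ct_J$. Hence (6.3), with $t=t_J$, and the bound on the range hold for $S_*$ too.

Group the slabs according to $j$ modulo five. The number of resulting sets, over all patches and cubes, does not depend on $n$. Since $\sum t_j^\gamma<\infty$, Lemma 6.2 gives a proper kernel with range $Ch_n$ and $\mathbf U_n\le Ch_n^4$.

To obtain range $h_n$, use the kernel constructed for the sample size $Kn$, where $K$ is a large fixed integer, and note that $\mathbf U_n\le K\mathbf U_{Kn}$. $\square$

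### 6.2. A lower bound from caps

Testing a positive operator on a convex function is a classical device (see Korovkin [15]). Locality allows us to use functions that are convex only over short distances, one for each bulge of $\Omega$.

Fix $\theta\in\,]0,1[$ and $r\in\,]0,1]$. An *$r$-cap* consists of Borel sets $G\subset E\subset\Omega$, a number $t\ge r$, a real affine function $\ell$ and an invertible affine map $A$ of $\mathbb R^d$. Both $\ell$ and $A$ are Lipschitz with constant $1/t$. Writing $V=1/|\det A|$, we require that

- **(C1)** $|A(x)|\le1$ and $\ell(x)\le1$ for $x\in E$;
- **(C2)** $\ell\ge\theta$ on $G$, and $|G|\ge\theta V$;
- **(C3)** $\ell(y)\le0$ if $y\in\Omega\setminus E$ and $|x-y|\le r$ for some $x\in E$.

Note that $t^d\le V\le|\Omega|/\theta$ and $|G|\le CV$.

A finite family of $r$-caps is *admissible* if it has two properties. First, no point belongs to more than $1/\theta$ of the sets $G$. Second, a single measure-preserving homeomorphism $\Psi$ of $\mathbb R^d$ maps each $E$ into a box with sides parallel to the axes and volume at most $V/\theta$.

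**Lemma 6.3.** *For every admissible family of $r$-caps, every proper kernel $k$ and every $n$ with $h_n\le r$,*

$$\mathbf M_n(k)+\frac1n+\tau(k,r)^2\sum\frac1V\ \ge\ c\,h_n^4\sum(Vt^2)^{d/(d+4)},$$

*where the sums are over the family, and $c$ depends only on $\Omega$, $L$ and $\theta$.*

**Proof:** Write $\mathbf M=\mathbf M_n(k)$, which we may assume finite, and $\tau=\tau(k,r)$. Define $e=(e_0,e_1)$ by

$$e_0=T1-1,\qquad e_1(x)=\int(y-x)k(x,y)\,dy .$$

The class $\mathcal F$ contains the uniform density and $d$ affine perturbations of it that, together with it, span the affine functions. Their biases, and the variance at the uniform density, give

$$\|e\|^2\le C\mathbf M,\qquad\frac1n\iint k^2\le C\Big(\mathbf M+\frac1n\Big). \tag{6.4}$$

Fix a cap, and put $\eta=V^{-1}\big(\int_E|e|+\tau\big)$. Consider the convex functions

$$\phi=\ell-\frac\theta2+\frac\theta8|A|^2,\qquad\Phi=\max(\phi,0)^2 .$$

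Let $u=\Phi$ and $v=\nabla\Phi$ on $E$, and let both vanish on $\Omega\setminus E$. By (C1), $0\le u\le1$ and $|v|\le3/t$. Define

$$\beta(x,y)=u(y)-u(x)-v(x)\cdot(y-x),$$

so that $|\beta|\le C/t$ on $\Omega\times\Omega$.

We first show that $\beta(x,y)\ge0$ when $|x-y|\le r$. If $x\notin E$, then $\beta(x,y)=u(y)\ge0$. If $x\in E$, then $u(y)=\Phi(y)$. Indeed, for $y\notin E$ we have $\ell(y)\le0$ and $|A(y)|\le2$, and so $\phi(y)\le0$. The convexity of $\max(\cdot,0)^2$ now gives

$$\beta(x,y)\ge2\max(\phi(x),0)\,\frac\theta8\,|A(y)-A(x)|^2\ge0 .$$

For $x\in G$ we have $\phi(x)\ge\theta/2$, and hence $\beta(x,y)\ge\theta^2|A(y)-A(x)|^2/8$.

On the other hand, since $\int k(x,y)\,dx=1$,

$$\iint\beta\,k=-\int_E(u\,e_0+v\cdot e_1).$$

Let $Z=\{(x,y)\in G\times\Omega:|x-y|\le r\}$. Separating the pairs with $|x-y|>r$, we obtain

$$\iint_Z|A(y)-A(x)|^2\,k(x,y)\,dx\,dy\le CV\eta/t. \tag{6.5}$$

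Moreover, $\iint_Zk\ge|G|-\int_G|e_0|-\tau\ge(\theta-\eta)V$. In particular $\eta>0$, since otherwise $k$ would put positive mass on the diagonal.

Suppose that $\eta\le\theta/2$. By (6.5) and Markov's inequality, $k$ puts mass at least $\theta V/4$ on the part of $Z$ where $|A(y)-A(x)|^2\le C\eta/t$. This part has measure at most $CV^2(\eta/t)^{d/2}$. The Cauchy–Schwarz inequality gives

$$\int_G\int_\Omega k^2\,dy\,dx\ge c\,(t/\eta)^{d/2}.$$

By the inequality between arithmetic and geometric means, with weights $d/(d+4)$ and $4/(d+4)$,

$$V\eta^2+\frac1n\int_G\int_\Omega k^2\,dy\,dx\ \ge\ c\,h_n^4\,(Vt^2)^{d/(d+4)}. \tag{6.6}$$

If $\eta>\theta/2$, then (6.6) holds as well. In that case its left-hand side is at least $cV$, while $V\ge t^d$ and $t\ge h_n$.

It remains to sum over the caps, which may be nested. Extend $e$ by zero outside $\Omega$. Let $e^*(x)$ be the supremum of the averages of $|e|\circ\Psi^{-1}$ over the boxes with sides parallel to the axes that contain $\Psi(x)$. The strong maximal operator is bounded on $L_2$ (Jessen, Marcinkiewicz and Zygmund [13]), so $\|e^*\|\le C\|e\|$. For $x\in G$ we have $V^{-1}\int_E|e|\le e^*(x)/\theta$. Consequently,

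$$\sum V\eta^2\le C\sum\int_G(e^*)^2+2\tau^2\sum\frac1V\le C\|e\|^2+2\tau^2\sum\frac1V .$$

Summing (6.6), and using the bounded overlap of the sets $G$ together with (6.4), we obtain the result. $\square$

### 6.3. Quasidiscs

Quasidiscs are uniform domains (Martio and Sarvas [17]; see also Gehring and Hag [12]). We use two standard consequences, which hold after enlarging $M$:

- **(Q2)** any $x,y\in\Omega$ are joined in $\Omega$ by a path of length at most $M|x-y|$;
- **(Q3)** for $z\in\Gamma$ and $0<\rho\le1$, there is $q\in\Omega$ with $|q-z|\le\rho$ and $\delta(q)\ge\rho/M$.

We also use the Fenchel–Bunt theorem: each point in the convex hull of a connected planar set lies on a segment whose end points belong to the set (see Eggleston [9]). The link between lack of flatness and size in the next proof is in the spirit of Bishop and Jones [5].

**Proof of Theorem 3.2:** The upper bound is Theorem 3.1. For the lower bound, we first show that squares with a nearby bulge account for a fixed proportion of $W(r)$.

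Let $p\ge1$ be an integer to be chosen, and put $\varepsilon=2^{-p}/M$. Let $Q$ be a dyadic square of side $\rho=2^{-j}$ that meets $\Gamma$. Join one point of $\Gamma\cap Q$ to all the others by arcs as in (Q1), and take the closure of their union. This is a compact connected subset of $\Gamma$ that contains $\Gamma\cap Q$ and has diameter at most $3M\rho$. Let $H_Q$ be its convex hull.

Call $Q$ *bent* if $H_Q$ contains a point $q\in\Omega$ with $\delta(q)\ge\varepsilon\rho$. Let $N_j'$ be the number of bent squares at level $j$.

Suppose that $Q$ is not bent. By (Q3), each point of $\Gamma\cap Q$ is within $2^{-p}\rho$ of a point outside $H_Q$, and hence within $2^{-p}\rho$ of $\partial H_Q$. The perimeter of the convex set $H_Q$ is at most $3\pi M\rho$. So at most $C_M2^p$ subsquares of $Q$ at level $j+p$ meet $\Gamma$, where $C_M$ depends only on $M$. It follows that

$$N_{j+p}\le C_M2^pN_j+4^pN_j' .$$

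Fix $p$ so that $C_M2^{-p/3}\le1/2$. Multiply by $2^{-4(j+p)/3}$ and sum over the $j$ with $2^{-j}\ge r$. The left-hand side is then at least $W(r)-C$, and the first term on the right is at most $W(r)/2$. Hence

$$W(r)\le C\Big(1+\sum_{2^{-j}\ge r}N_j'\,2^{-4j/3}\Big),\qquad0<r\le1. \tag{6.7}$$

Next we attach an $r$-cap to each bent square with $\varepsilon\rho\ge4Mr$. By the Fenchel–Bunt theorem, the point $q$ lies on a segment of length at most $3M\rho$ with end points on $\Gamma$. Let $\sigma$ be the component containing $q$ of the intersection of this segment with $\Omega$.

The crosscut $\sigma$ divides $\Omega$ into two Jordan domains, each bounded by $\sigma$ and an arc of $\Gamma$. By (Q1), one of them has diameter at most $t=3M^2\rho$. Call it $E$. The open disc with centre $q$ and radius $\varepsilon\rho$ lies in $\Omega$, and one of the two halves into which $\sigma$ cuts it lies in $E$. Let $\nu$ be the unit normal to $\sigma$ that points into this half, and set

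$$A(x)=\frac{x-q}t,\qquad\ell(x)=\frac{\nu\cdot(x-q)-\varepsilon\rho/4}t .$$

Let $G$ be the disc with centre $q+\frac58\varepsilon\rho\,\nu$ and radius $\varepsilon\rho/8$. Then $V=t^2$, and (C1) and (C2) hold with a constant $\theta$ that depends only on $M$.

To check (C3), let $x\in E$ and $y\in\Omega\setminus E$ with $|x-y|\le r$. The path given by (Q2) must meet $\sigma$. Thus $y$ is within $Mr\le\varepsilon\rho/4$ of $\sigma$, and $\ell(y)\le0$.

On $G$ we have $\varepsilon\rho/4\le\delta\le C\rho$, and $G$ lies within $C\rho$ of $Q$. The sets $G$ therefore have bounded overlap. We add one more cap, with $E=G=\Omega$, $\ell=1$, $t=\max(1,\operatorname{diam}\Omega)$ and $A(x)=(x-x_0)/t$ for some $x_0\in\Omega$.

The resulting family is admissible, with $\Psi$ the identity and $\theta$ depending only on $\Omega$. By (6.7) and the doubling property of $W$,

$$\sum(Vt^2)^{1/3}\ge c\Big(1+\sum_{2^{-j}\ge4Mr/\varepsilon}N_j'\,2^{-4j/3}\Big)\ge c\,W(r).$$

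For a kernel with range $r$ we have $\tau(k,r)=0$. As $1/n=o(h_n^4)$, Lemma 6.3 gives the lower bound in (3.1). For an asymptotically local sequence, the same lemma with $r$ fixed gives

$$\liminf_{n\to\infty}n^{2/3}\,\mathbf M_n(k_n)\ge c\,W(r).$$

Letting $r\to0$, we see that $\Omega$ is obstructed if $W(0)=\infty$.

Finally, (Q3) shows that the area of $\{x\in\Omega:\delta(x)\le2^{-j}\}$ has the exact order $N_j4^{-j}$. Multiplying by $2^{2j/3}$ and summing over $j$, we find that $W(0)<\infty$ is equivalent to (3.2). $\square$

### 6.4. Rough graphs

**Proof of Theorem 4.1(b):** The assumption forces $d\ge4$. It suffices to treat $s=s_d$, because a $C^{s_d}$ boundary is $C^s$ for every $1\le s\le s_d$. We describe the construction for any $1\le s<2$, since it is also needed for Theorem 4.2.

Let $\psi:\mathbb R^{d-1}\to[0,1]$ be smooth, supported in $[1/4,3/4]^{d-1}$, and equal to one on $[3/8,5/8]^{d-1}$. For a cube $Q$, let $\psi_Q$ be the copy of $\psi$ obtained by mapping the unit cube onto $Q$. We shall choose dyadic numbers $a_j\le2^{-j}$, and we put

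$$t_j=c_0\,j^{-2/3}a_j\quad\text{if }s=1,\qquad t_j=c_0\,a_j^s\quad\text{if }s>1.$$

The constant $c_0\le1/4$ is taken so small that $\sup|\nabla\psi|^2\sum_j(t_j/a_j)^2\le1/32$ for every such choice.

Start from $g_0=0$. Given $g_{j-1}$, divide $[0,1]^{d-1}$ into closed cubes of side $a_j$. Call a cube *eligible* if $|\nabla g_{j-1}|\le1$ on it. Put

$$g_j=g_{j-1}+b_j,\qquad b_j=t_j\sum_{Q\text{ eligible}}\psi_Q .$$

Since $g_{j-1}$ is smooth and $s<2$, we can take $a_j$ so small that the following conditions hold.

1. If $j\ge2$, then $a_j\le a_{j-1}/2$ and $t_j\le t_{j-1}/17$.
2. On each cube, $\nabla g_{j-1}$ oscillates by at most $1/2$, and $g_{j-1}$ differs by at most $t_j/16$ from its tangent affine function at the centre.
3. We have $2t_j\sup|\Delta g_{j-1}|\le2^{-j}/32$.

By induction, $|\nabla g_j|\le2$. Integration by parts gives

$$\int|\nabla g_j|^2=\int|\nabla g_{j-1}|^2+\int|\nabla b_j|^2-2\int b_j\,\Delta g_{j-1},$$

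and hence $\int|\nabla g_j|^2\le1/16$ for all $j$. On a cube that is not eligible we have $|\nabla g_{j-1}|\ge1/2$. So at least three quarters of the cubes of each generation are eligible.

The limit $g=\sum b_j$ is nonnegative and Lipschitz. If $s>1$, then

$$|\nabla g(x')-\nabla g(y')|\le C\sum_j\min\big(a_j^{s-1},\,a_j^{s-2}|x'-y'|\big)\le C|x'-y'|^{s-1}.$$

Take a smooth bounded connected open set $\Omega_0\subset\{x_d<0\}$ that contains $]-1,2[^{d-1}\times\,]-1,0[$. Then

$$\Omega=\Omega_0\cup\{x:\ 0\le x_d<g(x')\}$$

is open and connected, and has a $C^s$ boundary.

Let $Q$ be an eligible cube of generation $j$ with centre $z$, and write $a=a_j$ and $t=t_j$. Let $P$ be the tangent affine function of $g_{j-1}$ at $z$, and put $H(x)=x_d-P(x')$. Then $|\nabla H|\le\sqrt2$. By conditions 1 and 2,

$$|g-P-t\,\psi_Q|\le t/8\quad\text{on }Q. \tag{6.8}$$

Define

$$E=\{x\in\Omega:x'\in Q,\ H(x)>t/4\},\qquad G=\{x:\psi_Q(x')=1,\ t/2<H(x)<3t/4\},$$

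$$\ell(x)=\frac{H(x)-t/4}{2t},\qquad A(x)=\frac1{2\sqrt d}\left(\frac{x'-z}a,\ \frac{H(x)}t\right).$$

Then $V=(2\sqrt d)^da^{d-1}t$. By (6.8), $G\subset E$, and (C1) and (C2) hold with $\theta$ depending only on $d$.

If $x\in E$, then (6.8) forces $\psi_Q(x')>0$. As $t\le a/4$, every $y$ with $|x-y|\le t$ has $y'\in Q$. This gives (C3) for all $r\le t$.

On $G$ we have $t/8<g(x')-x_d<5t/8$, so all the sets $G$ are disjoint. The map $\Psi(x)=(x',g(x')-x_d)$ preserves measure and sends $E$ into $Q\times[0,t]$. Thus the caps of the generations $1,\dots,J$ form an admissible family for $r=t_J$, with $\theta$ independent of $J$. Generation $j$ contributes at least $c\,\omega_j$ to the sum on the right-hand side of Lemma 6.3, where

$$\omega_j=a_j^{-(d-1)}\big(a_j^{d-1}t_j^3\big)^{d/(d+4)}. \tag{6.9}$$

Hence every asymptotically local sequence of proper kernels satisfies

$$\liminf_{n\to\infty}h_n^{-4}\,\mathbf M_n(k_n)\ge c\sum_{j\le J}\omega_j\qquad\text{for all }J.$$

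If $d\ge5$ and $s=s_d>1$, then $\omega_j$ is a positive constant. If $d=4$ and $s=s_4=1$, then $\omega_j=c_0^{3/2}/j$. In both cases the series diverges, and $\Omega$ is obstructed. $\square$

**Proof of Theorem 4.2:** For a Lipschitz boundary we have $N_j\le C2^{j(d-1)}$. Since $d-1-\kappa=(d-4)/(d+4)>0$, Theorem 3.1 gives

$$\mathbf R_n(\Omega,h_n)\le Ch_n^{4-(d-4)/(d+4)},$$

which is the stated bound.

For the converse, take the preceding construction with $s=1$. Apply Lemma 6.3 to generation $j$ alone, with $r=t_j$ and with $n$ the least integer such that $h_n\le t_j$. A kernel with range $h_n$ has $\tau(k,r)=0$. Since $t_j/a_j=c_0j^{-2/3}$ and $t_j\le2^{-j}$, formula (6.9) gives

$$\omega_j=h_n^{-(d-4)/(d+4)+o(1)}\qquad\text{as }j\to\infty .$$

So $\mathbf R_n(\Omega,h_n)\ge h_n^{4-(d-4)/(d+4)+o(1)}$ along this sequence of sample sizes. $\square$

### 6.5. The distribution function

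**Proof of Proposition 5.1:** Use Example 2.1, with the cells $B$ obtained by intersecting $\Omega$ with a grid of side $h\le1$. Then $\hat F_n(z)=n^{-1}\sum_iG_z(X_i)$, where $G_z(x)$ is the proportion of the cell of $x$ that lies in $\{y\le z\}$.

A cell contributes to the bias only if the boundary of this orthant splits it. There are at most $Ch^{1-d}$ such cells, and each contributes at most $Ch^{d+1}$. The bias is therefore at most $Ch^2$, and

$$n\operatorname{Var}\hat F_n(z)\le F(z)(1-F(z))+Ch^2-\mathrm E\{G_z(X_1)(1-G_z(X_1))\}.$$

For $x\in B$, and $Y,Y'$ independent and uniform on $B$,

$$\int_{\mathcal I}G_z(x)(1-G_z(x))\,dz=\frac12\,\mathrm E\int_{\mathcal I}|I(Y\le z)-I(Y'\le z)|\,dz\ge c\,\mathrm E|Y-Y'|\ge c\,|B|^{1/d}.$$

Put $p_B=\mathrm P(X_1\in B)$, so that $p_B\le L|B|$. As there are at most $Ch^{-d}$ cells, Jensen's inequality gives

$$\sum_Bp_B|B|^{1/d}\ge c\sum_Bp_B^{1+1/d}\ge ch .$$

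The MISE of $\hat F_n$ minus that of $F_n$ is thus at most $-ch/n+Ch^2/n+Ch^4$. It remains to take $h=c_1n^{-1/3}$ with $c_1$ small enough. $\square$
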